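# Robust Learning of Multi-Index Models without Logconcavity via Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that multi-index models can be learned in smoothed polynomial time. Let the input be an arbitrary unknown subgaussian vector in $\mathbb R^d$, perturbed by Gaussian noise of any fixed variance, and let the labels be adversarial. For fixed $K$ and $c>0$, we learn functions of $K$ halfspaces to error $(1+c)\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d/\epsilon)$. Earlier algorithms for these inputs take time $d^{\mathrm{poly}(1/\epsilon)}$.

The result holds for every multi-index class with porous decision boundaries. It extends to regression, including constant-size neural networks with unbounded weights. A statistical query lower bound shows that porosity is exactly the condition for efficient partial learning. A second algorithm, quasi-polynomial in $1/\epsilon$, extends the logconcave learner of Diakonikolas, Kane and Ma to distributions with a Poincaré inequality and bounded marginal densities.

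The main algorithm adds noise to the data. We prove that a smooth multi-index function then predicts either the label or the added noise. In the second case we stretch a predictable direction, and an entropy argument limits the number of stretches to $O(\log(1/\epsilon))$.

## 1 Introduction

Diakonikolas, Kane and Ma [DKM26] recently showed that, under logconcave marginals, many multi-index classes can be learned to error $(1+c)\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d)2^{\mathrm{polylog}(1/\epsilon)}$. Their algorithm cuts space into convex cells and relies on logconcavity surviving the cuts. That assumption already fails for two separated clusters. We obtain the same error guarantee, in time polynomial in $d/\epsilon$, for distributions that may have exponentially many modes.

**Multi-Index Models and Smoothed Analysis.** We begin with the concept classes.

**Definition 1.1 (Multi-Index Class).** A *link family* $\mathcal G$ is a set of Borel functions $\mathbb R^K\to\{\pm1\}$ that is closed under invertible affine changes of variables. For $d\ge K$, its class of multi-index models (MIMs) is
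$$\mathcal H=\{x\mapsto g(Wx): g\in\mathcal G,\ W\in\mathbb R^{K\times d}\text{ of rank }K\}.$$

For a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ with marginal $D_x$, write $\mathrm{err}_D(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}=\inf_{f\in\mathcal H}\mathrm{err}_D(f)$.

With no assumption on $D_x$, approximating $\mathrm{opt}$ is believed to be intractable even for halfspaces [Dan16]. Smoothed analysis [ST04, KKM13] asks whether such hardness survives a perturbation. Call $Z$ *subgaussian* if $\mathbb E e^{(w\cdot Z)^2}\le2$ for all unit $w$. For $\sigma\in(0,1]$, a *$\sigma$-smoothed distribution* is the law of $Z+\sigma G$, where $Z$ is any subgaussian vector and $G\sim N(0,I)$ is independent of it.

> *Which multi-index classes can be robustly learned in time $\mathrm{poly}(d/\epsilon)$ under every smoothed distribution?*

To our knowledge, each of the following cases was open.

**Example 1: Intersections of Halfspaces.** For two halfspaces and clean labels, the known distribution-free bounds are subexponential in $d$ [APS26]. Under smoothed distributions, polynomial regression learns $K$ halfspaces in time $d^{\mathrm{poly}(K/(\sigma\epsilon))}$ [CKKMS24].

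> **Question 1.** Are intersections of two halfspaces learnable in time $\mathrm{poly}(d/\epsilon)$ under smoothed distributions?

**Example 2: Smoothed Agnostic Learning.** In the model of [CKKMS24], the data $(Z,y)$ are unperturbed and the benchmark is $\mathrm{opt}_\sigma=\inf_{f\in\mathcal H}\Pr[f(Z+\sigma G)\ne y]$. Error $\mathrm{opt}_\sigma+\epsilon$ requires statistical query (SQ) complexity $d^{\Omega(\log(1/\epsilon))}$, even for halfspaces [DK26].

> **Question 2.** Does allowing error $(1+c)\mathrm{opt}_\sigma+\epsilon$ remove $\epsilon$ from the exponent?

**Example 3: Robust Regression.** For Gaussian inputs and squared loss, monotone single-index models admit an efficient constant-factor approximation [WZDD25]. The general Gaussian algorithm for real-valued MIMs is exponential in $1/\epsilon$ [DIKR25].

> **Question 3.** Is there a polynomial-time approximation scheme for regression with constant-size neural networks?

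We answer all three questions positively.

### 1.1 Our Results

#### 1.1.1 General Algorithmic Result

Our condition on the links is an almost-everywhere version of the "good MIM" condition of [DKM26]. Cubes are always axis-parallel.

**Definition 1.2 (Porosity).** A link family $\mathcal G$ is *porous* if there is $\eta_0>0$ such that, for every $g\in\mathcal G$, every cube of side $s$ has a subcube of side $\eta_0s$ on which $g$ is almost everywhere constant.

**Theorem 1.3 (Smoothed Polynomial Time, Informal).** *Fix a porous family $\mathcal G$ and $c,\sigma\in(0,1]$. If $D_x$ is $\sigma$-smoothed, then error $(1+c)\mathrm{opt}+\epsilon$ is achievable in time $\mathrm{poly}(d/\epsilon)$.*

**Discussion.** The formal statement is Theorem 2.4. It also covers all subgaussian densities $e^{-\Phi}$ with $\nabla^2\Phi\preceq\Lambda I$, whereas logconcavity asks for $\nabla^2\Phi\succeq0$. It needs only $D_x\le\mu/\alpha$ for some such distribution $\mu$, at a cost polynomial in $1/\alpha$. This includes the *partial learning* model of [DKM26], in which a set of examples of probability at least $\alpha$ is labeled.

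Our hypotheses are improper. The exponent of the running time is polynomial in $1/\sigma$, so the time is polynomial only for constant $\sigma$.

**Extension to Isoperimetric Marginals.** Theorem 2.4 does not cover every logconcave distribution. The next theorem does, but it is quasi-polynomial in $1/\epsilon$.

**Theorem 1.4.** *Fix a porous family $\mathcal G$, $\Lambda\ge1$ and $c\in(0,1]$. Suppose that $\mathrm{Var}_\mu F\le\mathbb E_\mu|\nabla F|^2$ for all locally Lipschitz $F$, and that all orthogonal projections of $\mu$ of dimension at most $K$ have densities at most $\Lambda$. Given samples from $\mu$ and from $D$ with $D_x\le\mu/\alpha$, error $(1+c)\mathrm{opt}+\epsilon$ is achievable in time $\mathrm{poly}(d)2^{\mathrm{polylog}(1/(\alpha\epsilon))}$.*

By the Kannan–Lovász–Simonovits theorem [BKL26], every logconcave distribution satisfies these assumptions after approximate whitening and scaling, with $\Lambda$ depending only on $K$. So does every $O(1)$-Lipschitz image of a Gaussian, after adding Gaussian noise of constant variance and scaling.

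**Necessity of Porosity.** For partial learning, no larger family of classes is tractable in the SQ model.

**Theorem 1.5.** *Suppose that $\mathcal G$ is not porous. For every $\ell\in\mathbb N$ there is $\alpha>0$ such that the following holds for large $d$. No algorithm making $d^\ell$ statistical queries of tolerance $d^{-\ell}$ achieves error $1/4$ with probability $2/3$ on all $D$ with $D_x\le N(0,I)/\alpha$ and $\mathrm{opt}=0$.*

#### 1.1.2 Applications to Concrete Concept Classes

**Theorem 1.6 (Functions of Halfspaces).** *Functions of $K$ halfspaces, and convex sets depending on $K$ directions, are learnable in time $(d/\epsilon)^{\mathrm{poly}(K/(c\sigma))}$*

1. *to error $(1+c)\mathrm{opt}+\epsilon$ under every $\sigma$-smoothed distribution, and*
2. *to error $(1+c)\mathrm{opt}_\sigma+\epsilon$ under every subgaussian distribution.*

**Theorem 1.7 (Regression).** *Fix $p\ge1$, $c,\sigma\in(0,1]$ and a porous family with class $\mathcal H$. Let $\mathcal F$ be a class of real functions whose superlevel sets $\{f>t\}$ all belong to $\mathcal H$. If $x$ is $\sigma$-smoothed and $y\in[0,1]$, then in time $\mathrm{poly}(d/\epsilon)$ one can find $h$ with*
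$$\mathbb E|h(x)-y|^p\le(1+c)\inf_{f\in\mathcal F}\mathbb E|f(x)-y|^p+\epsilon .$$
*This applies to monotone single-index models, and to ReLU, sigmoid and tanh networks of any fixed architecture with arbitrary weights.*

The table compares results for functions of $K$ halfspaces, with $K,c,\sigma$ fixed.

| Result | Marginal | Time | Error |
|---|---|---|---|
| [CKKMS24] | smoothed | $d^{\mathrm{poly}(1/\epsilon)}$ | $\mathrm{opt}+\epsilon$ |
| [DKM26] | logconcave | $\mathrm{poly}(d)2^{\mathrm{polylog}(1/\epsilon)}$ | $(1+c)\mathrm{opt}+\epsilon$ |
| [DIKM26] | bounded Rényi divergence from $N(0,I)$ | $\mathrm{poly}(d)2^{\mathrm{polylog}(1/\epsilon)}$ | $(1+c)\mathrm{opt}+\epsilon$ |
| Theorem 1.3 | smoothed | $\mathrm{poly}(d/\epsilon)$ | $(1+c)\mathrm{opt}+\epsilon$ |
| Theorem 1.4 | Poincaré, bounded marginal densities | $\mathrm{poly}(d)2^{\mathrm{polylog}(1/\epsilon)}$ | $(1+c)\mathrm{opt}+\epsilon$ |

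### 1.2 Technical Overview

**Weak Partial Learning.** We start from the reduction of [DKM26]. By boosting, it suffices to weakly learn under every marginal $\nu\le e^m\mu$, where $m\approx\log(1/\epsilon)$. We can afford time $\mathrm{poly}(d)e^{O(m)}$. The difficulty is that $\nu$ may concentrate near the decision boundary.

**Predicting the Label or the Noise.** We form $Y=AX+\Gamma$, where $A$ is a matrix we control and $\Gamma$ is fresh Gaussian noise. Suppose no smooth $K$-index function of $Y$ predicts any direction of $\Gamma$. By Stein's identity, such functions cannot detect translations of $Y$. Averaging over translations shows that $Y$ rarely lies near a porous boundary. The target is then close to a smooth function, which predicts the label.

**Stretching.** If some direction of $\Gamma$ is predictable, we stretch $A$ along it. Each stretch lowers the entropy of $X+A^{-1}\Gamma$ by a constant, and this can happen only $O(m)$ times. Finding the direction is a linear regression, namely denoising score matching [Vin11]. It replaces the exhaustive search that makes [DKM26] quasi-polynomial. The entropy budget is in the spirit of their potential function and of the entropic proof of Chang's lemma [IMR14].

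**Features.** The regression needs a small linear space that approximates all smooth $K$-index functions. We show that $\nu$ has light tails outside a subspace of dimension $\mathrm{poly}(m)$, which a semidefinite program finds. This refines the certifiability of subgaussian distributions [DHPT25]. Constant degree suffices outside that subspace. Inside it, degree $O(\sqrt m)$ suffices and costs only $e^{o(m)}$ features.

### 1.3 Organization

Section 2 states the main theorem. Sections 3–5 develop its three ingredients, and Section 6 combines them. Section 7 proves Theorem 1.4. Section 8 contains the applications and the lower bound.

## 2 Setup and Statement of the Main Result

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or of the length of a random vector. The projection onto $U$ is $P_U$, and $\mathrm{ent}$ is differential entropy. The letter $C$ denotes universal constants that may change between occurrences. Algorithms use real arithmetic and succeed with probability at least $0.9$.

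**Definition 2.1 (Regular Distribution).** For $\Lambda\ge1$, a distribution is *$\Lambda$-regular* if it is subgaussian and has a positive density $p$ with
$$\int\frac{p(x)^2}{p(x+z)}\,dx\le e^{\Lambda|z|^2}\qquad\text{for all }z\in\mathbb R^d.\tag{1}$$

Since $(a,b)\mapsto a^2/b$ is convex, (1) is preserved by mixtures and by convolution with any distribution. It holds for $p=e^{-\Phi}$ with $\nabla^2\Phi\preceq\Lambda I$, because then $p(x)^2/p(x+z)\le e^{\Lambda|z|^2}p(x-z)$. In particular, a $\sigma$-smoothed distribution scaled by $1/3$ is $(9/\sigma^2)$-regular.

**Definition 2.2 (Modulus).** Let $\partial g$ be the set of points having no neighborhood on which $g$ is a.e. constant. A function $\eta:(0,1)\to(0,1)$ is a *modulus* for $\mathcal G$ if, for every $g\in\mathcal G$ and every cube of side $s$, at most a $\gamma$ fraction of the cube lies within distance $\eta(\gamma)s$ of $\partial g$.

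On each connected component of the complement of $\partial g$, the function $g$ is a.e. constant.

**Lemma 2.3.** *A porous family has a modulus $\eta(\gamma)\ge(\gamma/2)^{O_{K,\eta_0}(1)}$.*

*Proof.* Let $M=\lceil4/\eta_0\rceil$. When any cube is split into $M^K$ equal closed subcubes, one of them misses $\partial g$. Given a cube $Q$ of side $s$, split the concentric cube of side $3s$ recursively $j$ times. At most a $(1-M^{-K})^j$ fraction of the resulting cubes meet $\partial g$. These cubes and their neighbors cover all points of $Q$ within $sM^{-j}$ of $\partial g$, and their volume is at most $9^K(1-M^{-K})^j\,\mathrm{vol}(Q)$. Take $j=O_{K,\eta_0}(\log(2/\gamma))$. ∎

**Theorem 2.4 (Main Result).** *Let $\mathcal G$ have modulus $\eta$, let $c,\alpha\in(0,1]$, and let $\epsilon\in(0,1/2)$. Suppose that $D_x\le\mu/\alpha$ for an unknown $\Lambda$-regular $\mu$. There is an algorithm that uses only samples from $D$, runs in time*
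$$\big(d/(\alpha\epsilon)\big)^{\mathrm{poly}(K,\,\Lambda,\,1/c,\,1/\eta(c/50))},$$
*and outputs $h$ with $\mathrm{err}_D(h)\le(1+c)\mathrm{opt}+\epsilon$.*

**Reduction to Weak Learning.** We use Feldman's boosting theorem in the form made explicit in [DKM26, Fact 3.3 and Appendix B].

**Fact 2.5 ([Fel10]).** *Let $a\in(0,1/2)$. Consider the distributions $D'$ obtained from $D$ by rejection sampling with acceptance rate at least $\epsilon$. Suppose an algorithm achieves error $1/2-\beta$, with probability $0.99$, on each such $D'$ whose optimal error is at most $1/2-a$. Then $\mathrm{poly}(1/(\beta\epsilon))$ calls to it yield error $\mathrm{opt}/(1-2a)+\epsilon$ on $D$, with polynomial overhead.*

Take $a=c/4$ and $m=1+\ln(1/(\alpha\epsilon))$. It suffices to weakly learn a pair $(X,y)$ such that
$$X\sim\nu\le e^m\mu,\qquad \mathbb E[yf(X)]\ge c/3\ \text{ for some }f\in\mathcal H.\tag{2}$$
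We assume (2) through Section 7, and set
$$\gamma=\frac c{50},\quad \eta=\eta(\gamma),\quad \theta=\frac\eta8\Big(\frac\gamma K\Big)^{3/2},\quad \kappa=\frac{\theta}{32\sqrt\Lambda},\quad T=\Big\lceil\frac{1024m}{\theta^2}\Big\rceil .$$
The letter $P$ denotes quantities bounded by fixed polynomials in $K,\Lambda,1/\theta$.

**Fact 2.6 (Rounding).** *Let $F$ be an efficiently computable function of $X$ and of independent randomness. If $|\mathbb E[yF]|\ge\beta$ and $\mathbb EF^2\le M$, where $\beta\le1\le M$, then $\mathrm{poly}(M/\beta)$ evaluations of $F$ give a classifier with advantage $\Omega(\beta^2/M)$, with probability $0.999$.*

*Proof.* Assume $\mathbb E[yF]\ge\beta$, and let $R=2M/\beta$. Clipping $F$ to $[-R,R]$ changes it by at most $\beta/2$ in $L^1$. So for $s$ uniform in $[-R,R]$, the average correlation of $\mathrm{sign}(F-s)$ with $y$ is at least $\beta'=\beta/(2R)$. A random choice of $s$ and of the auxiliary randomness has correlation at least $\beta'/2$ with probability at least $\beta'/2$. Repeat and validate on fresh samples. ∎

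## 3 Predicting the Label or the Noise

Let $\Psi$ be the set of smooth $\psi:\mathbb R^K\to\mathbb R$ with $|\partial_{e_1}\cdots\partial_{e_j}\psi|\le1$ for all $j\ge0$ and all unit vectors $e_1,\dots,e_j$. It is closed under translation and negation. A *smooth test* is a function $x\mapsto\psi(Wx)$, where $\psi\in\Psi$ and $W\in\mathbb R^{K\times d}$ has orthonormal rows.

The main result of this section holds for any $X$ with a density.

**Lemma 3.1.** *Let $A$ be invertible, let $\Gamma\sim N(0,I_d)$ be independent of $(X,y)$, and let $Y=AX+\Gamma$. There is a smooth test $F$ such that either*

1. $\mathbb E[yF(Y)]\ge\theta$, *or*
2. $\mathbb E[(u\cdot\Gamma)F(Y)]\ge\theta$ *for some unit vector $u$.*

We first construct a mollifier, following [DKN10].

**Fact 3.2.** *There is a probability density $\varrho$ on $\mathbb R^K$ with $\int|z|^2\varrho=\pi^2K^2$ such that $b*\varrho\in\Psi$ for every measurable $b$ with $|b|\le1$.*

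*Proof.* Let $\omega$ be $\prod_i\cos(\pi\sqrt Kz_i)$ on the centered cube of side $1/\sqrt K$ and zero elsewhere, normalized in $L^2$. Put $\varrho=|\hat\omega|^2$, using the unitary Fourier transform. Plancherel gives $\int\varrho=1$ and $\int|z|^2\varrho=\int|\nabla\omega|^2=\pi^2K^2$.

The support of $\omega$ lies in the ball of radius $1/2$. Thus every $i$-fold directional derivative of $\hat\omega$ has $L^2$ norm at most $2^{-i}$. The Leibniz rule and Cauchy–Schwarz give $\int|\partial_{e_1}\cdots\partial_{e_j}\varrho|\le2^j2^{-j}=1$. ∎

*Proof of Lemma 3.1.* By affine closure, $f(x)=g(WAx)$ for some $g\in\mathcal G$ and some $W$ with orthonormal rows. Let $\xi=WAX$ and $\xi'=WY=\xi+W\Gamma$.

Suppose the second alternative fails. For $\psi\in\Psi$, a unit vector $e$ and $z\in\mathbb R^K$, Stein's identity gives
$$\mathbb E\,\partial_e\psi(\xi'+z)=\mathbb E[(W^\top e\cdot\Gamma)\,\psi(\xi'+z)]<\theta .$$
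Hence $z\mapsto\mathbb E\psi(\xi'+z)$ is $\theta$-Lipschitz.

Let $r=4K/\sqrt\gamma$ and $s=2r/\eta$, so that $\theta s\sqrt K=\gamma$. By Markov's inequality, both $\varrho$ and the law of $W\Gamma$ put mass at most $\gamma$ outside the open ball of radius $r$.

Let $B_r$ be the set of points within distance $r$ of $\partial g$, and put $\psi_0=\mathbf 1_{B_{2r}}*\varrho$. Then $\psi_0\ge0$ everywhere and $\psi_0\ge1/2$ on $B_r$. By Definition 2.2, its average over any cube of side $s$ is at most $\gamma$. Averaging over $z\in[0,s]^K$ gives
$$\Pr[\xi'\in B_r]\le2\,\mathbb E\psi_0(\xi')\le2(\gamma+\theta s\sqrt K)=4\gamma .$$

Now put $\psi_1=g*\varrho$. If $\xi'\notin B_r$ and $|W\Gamma|<r$, then $g$ is a.e. constant on the ball of radius $r$ around $\xi'$, and that ball contains $\xi$. Since $\xi$ has a density, $|g(\xi)-\psi_1(\xi')|\le2\gamma$ almost surely on this event. The event fails with probability at most $5\gamma$, so $\mathbb E|g(\xi)-\psi_1(\xi')|\le12\gamma$. Therefore $\mathbb E[y\psi_1(WY)]\ge c/3-12\gamma\ge\theta$. ∎

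## 4 A Small Feature Space for Smooth Tests

Call a symmetric matrix $A\succeq I/\kappa$ *admissible* if $A-I/\kappa$ has rank at most $T$ and $\det(\kappa A)\le2^{T/2}$. As before, $Y=AX+\Gamma$.

**Theorem 4.1.** *After a preprocessing step that succeeds with probability $0.999$, one can construct for each admissible $A$ a map $\phi:\mathbb R^d\to\mathbb R^N$ with these properties.*

1. *The number $N$, the moments $\mathbb E\phi_j(Y)^4$ and all running times are at most $(de^m)^P$.*
2. *For every smooth test $F$ there is $a\in[-1,1]^N$ with $\|F(Y)-a\cdot\phi(Y)\|_2\le\theta/2$.*

### 4.1 Locating the Heavy Tails

We use the convex-order form of Talagrand's comparison theorem. The coupling comes from Strassen's theorem [Str65].

**Fact 4.2 ([vH25]).** *There is a universal $C_0$ such that every centered subgaussian vector $Z$ can be coupled with $G\sim N(0,I)$ so that $\mathbb E[C_0G\mid Z]=Z$.*

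Apply this to the symmetrization of $\mu$. Draw $X\sim\nu$ and an independent uniform sign $\varsigma$. Then draw $G$ from the conditional law that the coupling assigns to $\varsigma X$. We obtain
$$\mathbb E[C_0G\mid X,\varsigma]=\varsigma X,\qquad \mathrm{law}(G)\le e^mN(0,I).\tag{3}$$
For any function of $G$, its $L^q$ norm is therefore at most $e$ times its Gaussian $L^{q+m}$ norm. With Jensen's inequality, this gives, for every subspace $U$ and $q\ge1$,
$$\|P_UX\|_q\le C\sqrt{\dim U+q+m}.\tag{4}$$
The next lemma removes the term $m$ outside a small subspace.

**Lemma 4.3.** *For each $n\ge1$, in time $(2dnm)^{Cn}$ and with probability $0.999$, one can find a subspace $V$ of dimension at most $(2nm)^{Cn}$ such that $\|w\cdot X\|_{2n}\le C\sqrt n$ for all unit $w\perp V$.*

*Proof.* Estimate $\m&#8203;athbb EX^{\otimes2n}$ to Frobenius error $1$ by an empirical tensor $\hat{\mathbf M}$, using (4) and Chebyshev's inequality. For forms in $w$, write $F\preceq F'$ if $F'-F$ is a sum of squares. Solve the following semidefinite program, where $C_1$ is a large constant: find a positive semidefinite $J$ with $\mathrm{tr}\,J\le(2nm)^{C_1n}$ and
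$$\langle\hat{\mathbf M},w^{\otimes2n}\rangle\preceq(C_1n)^n|w|^{2n}+|w|^{2n-2}\,w^\top Jw.\tag{5}$$
Let $V$ be spanned by the eigenvectors of $J$ with eigenvalue above $1$. Then $\dim V\le\mathrm{tr}\,J$, and $\mathbb E(w\cdot X)^{2n}\le(C_1n)^n+2$ for unit $w\perp V$.

It remains to prove feasibility. The binary form $a^{2n}-b^{2n}-2nb^{2n-1}(a-b)$ is nonnegative, so it is a sum of squares. Substitute $a=C_0w\cdot G$ and $b=\varsigma w\cdot X$, and take expectations using (3):
$$\mathbb E(w\cdot X)^{2n}\preceq C_0^{2n}\,\mathbb E(w\cdot G)^{2n}=C_0^{2n}(2n-1)!!\,|w|^{2n}+\sum_{j=1}^n|w|^{2n-2j}\langle\mathbf T_j,w^{\otimes2j}\rangle .$$
The equality is the Hermite expansion. With $H_i$ the Hermite tensor with leading term $x^{\otimes i}$,
$$\mathbf T_j=\frac{C_0^{2n}(2n)!}{(2j)!\,(n-j)!\,2^{n-j}}\ \mathbb EH_{2j}(G).$$

For a symmetric tensor $\mathbf S$ of norm $1$, hypercontractivity bounds the Gaussian $L^{m+1}$ norm of $\langle\mathbf S,H_{2j}\rangle$ by $m^j\sqrt{(2j)!}$. By (3), $|\mathbb EH_{2j}(G)|\le em^j\sqrt{(2j)!}$, and so $|\mathbf T_j|\le(2nm)^{Cn}$. We absorb the estimation error of $\hat{\mathbf M}$ into $\mathbf T_n$.

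The AM–GM and Cauchy–Schwarz inequalities have sum-of-squares proofs, so
$$\langle\mathbf T_j,w^{\otimes2j}\rangle\preceq|w|^{2j}+|\mathbf T_j(w^{\otimes j},\cdot)|^2\preceq|w|^{2j}+|w|^{2j-2}|\mathbf T_j(w,\cdot)|^2 .$$
Thus (5) holds with $w^\top Jw=\sum_j|\mathbf T_j(w,\cdot)|^2$, which has trace $\sum_j|\mathbf T_j|^2$. Increasing $C_1$ makes the program strictly feasible. Its feasible region is bounded, so the ellipsoid method solves it in the stated time. ∎

### 4.2 Proof of Theorem 4.1

Let $\ell=\lceil C_2K/\kappa^2\rceil$ for a large constant $C_2$, and let $L=2\ell\lceil\sqrt T\rceil$. The preprocessing step computes $V$ from Lemma 4.3 with $n=2\ell$.

**Construction.** Let $U$ be the range of $A-I/\kappa$, and let $E=U+V$. Choose an orthonormal basis $e_1,\dots,e_k$ of $U$ with $Ae_i=a_ie_i$. Decompose $Y=Y_0+Y_1+Y_2$, where

- $Y_0$ is $P_UY$ with its coordinates rounded to the nearest integers,
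- $Y_1=P_EY-Y_0$, and
- $Y_2=P_{E^\perp}Y$.

Since $a_i\ge1$, we have $|e_i\cdot Y_0|/a_i\le|e_i\cdot X|+|e_i\cdot\Gamma|+1$. By (4) and Markov's inequality, with probability at least $1-\theta^2/100$ the point $Y_0$ lies in
$$\mathcal C=\Big\{\sum_iz_ie_i:\ z\in\mathbb Z^k,\ \sum_i(z_i/a_i)^2\le CT/\theta^2\Big\}.$$

The features are all products of three factors: an indicator $\mathbf 1[Y_0=z]$ with $z\in\mathcal C$, a monomial of degree less than $L$ in $Y_1$, and a monomial of degree less than $\ell$ in $Y_2$. Monomials are taken in orthonormal coordinates of $E$ and $E^\perp$.

**Size.** Admissibility gives
$$|\mathcal C|\le e^{CT/\theta^2}\prod_i\sum_{z\in\mathbb Z}e^{-z^2/a_i^2}\le e^{CT/\theta^2}\prod_i3a_i\le e^{CT/\theta^2}(5/\kappa)^T\le e^{Pm},$$
and $\mathcal C$ can be enumerated coordinate by coordinate. The number of monomials in $Y_1$ is at most
$$(1+\dim E)^L\le\exp\big(P\sqrt m\log(2m)\big)\le e^{Pm}.$$
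There are at most $(1+d)^\ell$ monomials in $Y_2$.

On $U^\perp$ the vector $Y$ agrees with $X/\kappa+\Gamma$, and $|P_UY-Y_0|\le\sqrt T$. So for unit $w$, (4) and Lemma 4.3 give
$$\|w\cdot Y_1\|_q\le C\sqrt{T+q}/\kappa,\qquad\|w\cdot Y_2\|_{4\ell}\le C\sqrt\ell/\kappa.\tag{6}$$
The first bound also holds for $Y_2$. Hölder's inequality gives $\mathbb E\phi_j^4\le(Pm)^{4(L+\ell)}\le e^{Pm}$.

**Approximation.** Let $F(Y)=\psi(WY)$ and $z_i=WY_i$. Expand $\psi(z_0+z_1+z_2)$ first in $z_2$ and then in $z_1$. Taylor's theorem gives
$$\Big|F(Y)-\sum_{i<L}\sum_{j<\ell}\frac{\partial_{z_1}^i\partial_{z_2}^j\psi(z_0)}{i!\,j!}\Big|\le\frac{|z_2|^\ell}{\ell!}+\frac{|z_1|^L}{L!}\sum_{j<\ell}\frac{|z_2|^j}{j!}.\tag{7}$$
By (6) and the choices of $\ell$ and $L$,
$$\|z_2\|_{4\ell}\le\frac{C\sqrt{K\ell}}\kappa\le\frac{\ell}{2e},\qquad\|z_1\|_{4L}\le\frac{C\sqrt{K(T+L)}}\kappa\le\frac L{2e}.$$
Using Hölder's inequality and $n!\ge(n/e)^n$, the right side of (7) has $L^2$ norm at most $2^{-\ell}+2^{-L}e^{\ell/(2e)}\le\theta/5$.

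Multiply the double sum in (7) by $\mathbf 1[Y_0\in\mathcal C]$. Since $|F|\le1$, the error grows by at most $\theta/10$. The result is a combination of features. Each coefficient is a partial derivative of $F$ divided by factorials, so it lies in $[-1,1]$. ∎

## 5 Bounding the Number of Stretches

Let $\Sigma_0=\kappa^2I$. Given unit vectors $u_0,u_1,\dots$, define
$$A_t=\Sigma_t^{-1/2},\qquad\Sigma_{t+1}=\Sigma_t^{1/2}\big(I-\tfrac12u_tu_t^\top\big)\Sigma_t^{1/2}.\tag{8}$$
The matrix $\Sigma_0-\Sigma_t$ is positive semidefinite, with rank at most $t$ and norm at most $\kappa^2$. Also $\det\Sigma_t=2^{-t}\det\Sigma_0$. Hence $A_t$ is admissible for $t\le T$.

Our potential function is $h_t=\mathrm{ent}(X+\Sigma_t^{1/2}\Gamma)$.

**Lemma 5.1.** *Let $Y=A_tX+\Gamma$. If some function $q$ satisfies $\mathbb Eq(Y)^2\le1$ and $\mathbb E[(u_t\cdot\Gamma)q(Y)]\ge\theta/8$, then $h_t-h_{t+1}\ge\theta^2/256$.*

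*Proof.* Write $\Gamma=\Gamma'+\zeta u_t$, where $\Gamma'\sim N(0,I-\frac12u_tu_t^\top)$ and $\zeta\sim N(0,\frac12)$ are independent. After the change of variables $A_t$,
$$h_t-h_{t+1}=\mathrm{ent}(Y)-\mathrm{ent}(Y\mid\zeta)=\mathrm{ent}(\zeta)-\mathrm{ent}(\zeta\mid Y).$$
Since $\mathbb E[\zeta\mid\Gamma,X]=u_t\cdot\Gamma/2$, the number $\lambda=\mathbb E[\zeta q(Y)]$ is at least $\theta/16$. Moreover, $\mathbb E(\zeta-\lambda q(Y))^2\le\frac12-\lambda^2$. Gaussians maximize entropy for a given second moment, so
$$h_t-h_{t+1}\ge\mathrm{ent}(\zeta)-\mathrm{ent}(\zeta-\lambda q(Y))\ge-\tfrac12\ln(1-2\lambda^2)\ge\lambda^2.\qquad∎$$

**Lemma 5.2.** *For any choice of the unit vectors, $h_0-h_t\le2m+t\theta^2/512$.*

*Proof.* Let $S=X+\Sigma_t^{1/2}\Gamma$, and let $\Xi\sim N(0,\Sigma_0-\Sigma_t)$ be independent of it. Let $p$ be the density of $\mu*N(0,\Sigma_t)$. It satisfies (1), and $|\ln p|$ grows at most quadratically.

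The density of $S$ is at most $e^mp$, so $h_t\ge-\mathbb E\ln p(S)-m$. Gibbs' inequality gives $h_0\le-\mathbb E\ln p(S+\Xi)$. By Jensen's inequality, the density bound and (1),
$$h_0-h_t\le m+\ln\mathbb E\frac{p(S)}{p(S+\Xi)}\le2m+\ln\mathbb Ee^{\Lambda|\Xi|^2}\le2m+2\Lambda\kappa^2t .$$
Finally, $2\Lambda\kappa^2=\theta^2/512$. ∎

## 6 Proof of Theorem 2.4

**Algorithm 1 (Denoise and Stretch).** Run the preprocessing step of Theorem 4.1. Then, for $t=0,\dots,T$:

1. Let $Y=A_tX+\Gamma$, and construct the features $\phi=\phi(Y)\in\mathbb R^N$.
2. Let $Q=\mathbb E[\phi\phi^\top]+I/N$. Using fresh samples, estimate $b=\mathbb E[y\phi]$ and $B=\mathbb E[\Gamma\phi^\top]Q^{-1/2}$ to within $\theta/(20N)$ in norm.
3. If some $|\hat b_j|\ge\theta/(4N)$, round $\phi_j$ by Fact 2.6 and return the classifier.
4. Otherwise, let $u_t$ be a top left singular vector of $\hat B$, and update by (8).

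By the fourth-moment bound in Theorem 4.1 and $Q\succeq I/N$, a total of $(de^m)^P$ samples makes all estimates accurate with probability $0.999$. Assume this and the success of preprocessing.

If Step 3 returns, then $|b_j|\ge\theta/(5N)$. With probability $0.999$, the classifier then has advantage $(de^m)^{-P}$.

Suppose instead that round $t$ reaches Step 4. Then $|b_j|<\theta/(2N)$ for all $j$. Take $F$ from Lemma 3.1 and its approximation $a\cdot\phi$ from Theorem 4.1. The first alternative of the lemma would give $a\cdot b\ge\theta/2$, which is impossible. So the second holds, and $\mathbb E[(u\cdot\Gamma)(a\cdot\phi)]\ge\theta/2$ for some unit $u$.

Since $a^\top Qa\le(1+\theta/2)^2+1\le4$, we get $\|B\|\ge\theta/4$. Hence $u_t^\top Bv\ge\theta/8$ for some unit $v$. The function $q=v^\top Q^{-1/2}\phi$ satisfies the hypothesis of Lemma 5.1.

If the first $t$ rounds all reach Step 4, Lemmas 5.1 and 5.2 give
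$$t\theta^2/256\le2m+t\theta^2/512,$$
so $t\le T$. Thus one of the $T+1$ rounds returns a classifier. Algorithm 1 is a weak learner for (2) whose time and inverse advantage are $(de^m)^P$. Fact 2.5 completes the proof. ∎

## 7 Extension to Isoperimetric Marginals

We now prove Theorem 1.4. In this section, constants and degrees of polynomials may depend on $\mathcal G,\Lambda,c$. Translate so that the mean of $\mu$ has norm at most $1$. We use the standard consequence $\|F-\mathbb EF\|_q\le Cq\|\nabla F\|_q$, for $q\ge2$, of the Poincaré inequality under $\mu$ [Mil09].

The first lemma uses the tensor representation of [DKM26, Section 5].

**Lemma 7.1.** *Fix $\ell\in\mathbb N$ and $\Delta>0$. From samples of $\mu$ and of $\nu'\le e^{O(m)}\mu$, one can find $M=\mathrm{poly}(m)$ and at most $M$ unit vectors $v_i$, in time $\mathrm{poly}(dm)$, with the following property. If $R\in\mathbb R^{K\times d}$ has $\|R\|\le1$ and $|Rv_i|\le1/M$ for all $i$, then the moments of $Rx$ up to order $\ell$ under $\nu'$ and $\mu$ differ by at most $\Delta$.*

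*Proof.* On polynomials of degree at most $\ell$, the map $p\mapsto(\mathbb E_\mu\nabla^jp)_{j\le\ell}$ is triangular and invertible. So there are symmetric tensors with
$$\mathbb E_{\nu'}p-\mathbb E_\mu p=\sum_{j=1}^\ell\langle\mathbf T_j,\mathbb E_\mu\nabla^jp\rangle .$$
Their entries are polynomials in the moments of $\mu$ and $\nu'$, so they can be estimated to any constant Frobenius error.

For a mean-zero tensor-valued $F$, the Poincaré inequality and its $L^q$ form give $\|F\|_q\le\|F\|_2+Cq\|\nabla F\|_q\le Cq\|\nabla F\|_q$ under $\mu$. Choose $p$ with $\nabla^jp=\mathbf T_j/|\mathbf T_j|$ and all lower derivatives of mean zero. Iterating with $q=m+1$ gives
$$|\mathbf T_j|=\mathbb E_{\nu'}p\le O(\|p\|_{L^q(\mu)})\le O(m^j).$$

Define $J$ by $w^\top Jw=\sum_j|\hat{\mathbf T}_j(w,\cdot)|^2$, so that $\mathrm{tr}\,J\le\mathrm{poly}(m)$. If $p$ is a monomial in $Rx$, then $\mathbb E_\mu\nabla^jp$ is a bounded combination of tensor products of rows of $R$. Its moment difference is therefore at most $\Delta/2+O(\sqrt{\mathrm{tr}\,RJR^\top})$. Let the $v_i$ be the eigenvectors of $J$ with eigenvalue above a small constant $\tau$. Then $\mathrm{tr}\,RJR^\top\le K\tau+\mathrm{tr}\,J/M^2$, and $M=\lceil(1+\mathrm{tr}\,J)/\tau\rceil$ suffices. ∎

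For a constant $\Lambda'$, let $\mathcal N$ be the set of laws on $\mathbb R^K$ with density at most $\Lambda'$ and $\mathbb Ee^{|z|/\Lambda'}\le2$.

**Lemma 7.2.** *There are constants $\ell,\Delta$ with the following property. Let $\xi\in\mathbb R^K$ have a density, and let its moments up to order $\ell$ be within $\Delta$ of those of a law in $\mathcal N$. If $|\mathbb E[y\xi^a]|\le\Delta$ for all monomials $\xi^a$ of degree at most $\ell$, then $|\mathbb E[yg(\xi)]|\le\gamma$ for all $g\in\mathcal G$.*

*Proof.* Otherwise, take counterexamples $(\xi_n,y_n,g_n)$ with $\ell=n$ and $\Delta=1/n$. The set $\mathcal N$ is weakly compact, moments are continuous on it, and its members are determined by their moments. So along a subsequence, $\xi_n$ converges weakly to some $\lambda\in\mathcal N$.

Along a further subsequence, the measures $\Pr[\xi_n\in\cdot\,,\,y_n=\pm1]$ converge to limits $\lambda_\pm\le\lambda$. These limits have equal moments by uniform integrability. They have exponential tails, so they coincide.

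Choose a cube of $\lambda$-mass at least $1-\gamma/4$. By Lemma 2.3, it has a finite grid in which, for every $g\in\mathcal G$, the cubes meeting $\partial g$ have total mass at most $\gamma/4$. On every other grid cube, $g_n(\xi_n)$ is almost surely constant. On each grid cube the signed mass of $y_n$ tends to zero. Hence $\limsup|\mathbb E[y_ng_n(\xi_n)]|\le\gamma/2$, a contradiction. ∎

*Proof of Theorem 1.4.* By Fact 2.5, it suffices to weakly learn (2). Let $\delta=e^{-C'm}$ for a large constant $C'$. We search a tree of subspaces, rooted at $\{0\}$, to depth $\mathrm{poly}(m)$.

At a node $V$, let $\hat U$ range over a $\delta^3$-net of the $K\times d$ matrices of norm at most $1$ with rows in $V$. Its *cells* are the preimages of the grid cubes of side $\delta^2$ in $[-1/\delta,1/\delta]^K$. Call a cell *heavy* if its $\nu$-mass, estimated to within $\delta^{4K}/2$, is at least $\delta^{4K}$.

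In each heavy cell, test whether a monomial in $x$ of degree at most $\ell$ has conditional correlation $\Omega(d^{-\ell})$ with $y$. If so, Fact 2.6 gives advantage $\mathrm{poly}(\delta/d)$. If not, apply Lemma 7.1 to the conditional distribution, and create the children $V+\mathrm{span}(v_i)$. The tree has $2^{\mathrm{poly}(m)}$ nodes, so all estimates can be made simultaneously reliable in the stated time.

To see that some test succeeds, write $f(x)=g(Wx)$ with $W$ having orthonormal rows. At a node $V$, put
$$U=WP_V,\qquad S=(WP_{V^\perp}W^\top+\delta^2I)^{1/2},\qquad R=S^{-1}WP_{V^\perp}.$$
Let $\xi=RX+\delta S^{-1}\zeta$, where $\zeta\sim N(0,I_K)$ is independent.

In an eigenbasis of $S$, the coordinates of $\xi$ are $s_i(w_i\cdot X)+\sqrt{1-s_i^2}\,\zeta_i$, with orthonormal $w_i$ and $s_i\in[0,1)$. When $X\sim\mu$, the coordinates with $s_i^2\ge1/2$ have bounded joint density by assumption. The others have bounded conditional density because of $\zeta$. So the law of $\xi$ under $\mu$ lies in $\mathcal N$ for a suitable $\Lambda'$.

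Under $\nu$, each of the following steps changes the correlation with $y$ by at most $\gamma$.

- Replace $g(WX)$ by $g(WX+\delta\zeta)=g(UX+S\xi)$. By Lemma 2.3, the density bound and exponential tails, they differ with probability at most $e^m\delta^{\Omega(1)}$.
- Take the $\hat U$ nearest to $U$, and discard points outside its heavy cells. Their mass is $O(m\delta)$.
- Replace $UX$ by the center $z$ of the cube containing $\hat UX$. The expected shift is $O(\delta^2)$, which costs $O(\delta)$ in total variation because of $\delta\zeta$.

Thus some heavy cell has $\mathbb E[y\,g(z+S\xi)\mid\text{cell}]>\gamma$. If its tests fail, Lemma 7.2 shows that some moment of $\xi$, and hence of $RX$, differs by a constant from its value under $\mu$. By Lemma 7.1, $|Rv_i|>1/M$ for some $i$.

Let $v$ be the unit vector along $P_{V^\perp}v_i$. Passing to the corresponding child multiplies $\det S^2$ by $1-|Rv|^2\le1-M^{-2}$. Since $\delta^{2K}\le\det S^2\le2^K$, a test succeeds within depth $O(mM^2)$. ∎

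## 8 Applications and the Necessity of Porosity

### 8.1 Porous Families

*Proof of Theorem 1.6.* Within a cube of side $s$, the $\eta s$-neighborhood of a hyperplane has relative volume at most $2\eta\sqrt K$. So functions of $K$ halfspaces have modulus $\gamma/(2K^{3/2})$.

For a convex set, each level set of the signed distance to its boundary is a convex surface, and has area at most $2Ks^{K-1}$ inside the cube. The coarea formula gives modulus $\gamma/(4K)$. Theorem 2.4 now proves the first claim.

For the second claim, learn $h$ from the examples $(Z+\sigma G,y)$. The classifier $z\mapsto h(z+\sigma G)$ has the required error on average over $G$. Try $O(1/\epsilon)$ values of $G$ and validate. This loses $O(\epsilon)$, which we absorb by rescaling $\epsilon$. ∎

For other examples we use a counting argument that goes back to Vitushkin.

**Lemma 8.1.** *Suppose that, for every $g\in\mathcal G$, each of the sets $\{g=\pm1\}$ has at most $s$ connected components within every axis-parallel flat, including $\mathbb R^K$. Then $\mathcal G$ is porous.*

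*Proof.* Split a cube into $M^K$ closed subcubes. In a subcube where $g$ is nonconstant, choose a face of least dimension where it is nonconstant. If this face is an edge, it contains an endpoint of a component on its line. Otherwise $g$ is constant on the boundary of the face, so the face contains an entire component within its flat.

Each of the $O_K(M^{K-1})$ grid flats of positive dimension therefore accounts for $O_K(s)$ subcubes. For large $M$, some subcube is left on which $g$ is constant. ∎

Families definable in an o-minimal structure have such uniform component bounds [vdD98]. By Wilkie's theorem [Wil96], these include the superlevel sets of ReLU, sigmoid and tanh networks of a fixed architecture. Here $K$ is the width of the first layer.

### 8.2 Regression

*Proof of Theorem 1.7.* Let $n=\lceil8p/\epsilon\rceil$ and fix $f\in\mathcal F$. Clip $f$ to $[0,1]$, and replace $f$ and $y$ by the integers $\lceil nf\rceil$ and $\lceil ny\rceil$, with loss $\rho(j)=|j/n|^p$. Rounding costs at most $5p/n$ in the final bound.

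For $i\in\{1,\dots,n\}$, consider predicting whether $y\ge i$, where a mistake costs $\omega_i(y)=|\rho(i-y)-\rho(i-1-y)|\le1$. The classifiers $\{f\ge i\}$ lie in $\mathcal H$, and their costs sum to $\rho(f-y)$.

If $\mathbb E\omega_i\le\epsilon/(4n)$, any classifier $h_i$ will do. If $\mathbb E\omega_i\ge\epsilon/(8n)$, accept examples with probability $\omega_i(y)$ and apply Theorem 2.4 with $\alpha=\epsilon/(8n)$, amplifying its confidence by validation. Sampling identifies a case that applies. Each $h_i$ then has expected cost at most $1+c$ times that of $\{f\ge i\}$, plus $\epsilon/(4n)$.

Let $h(x)=|\{i:h_i(x)=1\}|$. If $h>y$, then at least $h-y$ classifiers with $i>y$ are wrong. By convexity their weights are nondecreasing in $i$, so their total cost is at least $\rho(h-y)$. The case $h<y$ is symmetric. Summing over $i$ shows that $h/n$ has the claimed loss.

The superlevel sets of monotone single-index models are halfspaces, and networks are covered by Lemma 8.1. ∎

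The same reduction applies under the assumptions of Theorem 1.4, with that theorem's running time.

### 8.3 The Lower Bound

We use the hidden-subspace method of [DKS17].

*Proof of Theorem 1.5.* Let $n=9\ell$. Let $v(z)$ list the nonconstant monomials of degree at most $n$ on $\mathbb R^K$, and let $\bar v$ be its Gaussian mean. Then $\bar v$ is interior to the convex hull of $v(\mathbb R^K)$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial of Gaussian mean zero.

Hence there are finitely many small cubes $Q_i$, of equal side, such that $\bar v\in\mathrm{conv}\{v_i\}$ whenever each $v_i\in\mathrm{conv}\,v(Q_i)$. Since $\mathcal G$ is affinely closed and not porous, some $g\in\mathcal G$ takes both values on subsets of positive measure of every $Q_i$.

For each sign, mix the Gaussians conditioned on the sets $Q_i\cap\{g=\pm1\}$ so that $v$ has mean $\bar v$. This gives densities $a_\pm$ relative to $N(0,I_K)$, supported on $\{g=\pm1\}$ and bounded by some $1/\alpha$. Each $a_\pm-1$ is orthogonal to all polynomials of degree at most $n$.

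For $W$ with orthonormal rows, define $D_W$ by drawing $y$ uniformly and then $x$ with density $a_y(Wx)$ relative to $N(0,I_d)$. Then $y=g(Wx)$, and the marginal is at most $N(0,I)/\alpha$. Let $D_0$ have Gaussian $x$ and an independent uniform label, and put $r_W=a_y(Wx)-1$. The Hermite expansion gives
$$\mathbb E_{D_0}r_W^2\le1/\alpha,\qquad|\mathbb E_{D_0}r_Wr_{W'}|\le\|W'W^\top\|^{n+1}/\alpha .$$
For large $d$, a union bound shows that $d^n$ random matrices satisfy $\|W'W^\top\|\le d^{-1/4}$ for all distinct pairs.

Suppose that a $[-1,1]$-valued query distinguishes $s$ of these distributions from $D_0$ by more than $d^{-\ell}$. Cauchy–Schwarz gives $s^2d^{-2\ell}\le(s+s^2d^{-n/4})/\alpha$, so $s\le2d^{2\ell}/\alpha$ for large $d$.

Answer all queries according to $D_0$, and count $yh(x)$ for the output $h$ as one more query. For all but $O(d^{3\ell}/\alpha)=o(d^n)$ of the matrices, these answers are valid and $\mathrm{err}_{D_W}(h)\ge(1-d^{-\ell})/2$. Averaging over the algorithm's randomness completes the proof. ∎
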